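\documentclass[runningheads,10pt]{llncs}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\title{The Best and the Worst Evaluation Order for In-place Bit-flipping Decoding of Random LDPC and MDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Evaluation Order of In-place Bit-flipping Decoding}
\institute{}
\maketitle

\begin{abstract}
The outcome of an in-place bit-flipping decoder depends on the order in which it evaluates the bits. We determine how large this dependence is. We consider the majority threshold, a parity-check matrix with $r=\Theta(n)$ rows and $n$ independent random columns of odd weight $v$, where $n^{\Omega(1)}\le v\le O(\sqrt n)$, and an error of weight $t=\lambda r/v$ independent of the matrix. For one iteration in an order chosen without looking at the matrix, the decoding threshold is $\lambda\sim\frac14\ln v$. The worst order already fails at a constant value of $\lambda$, equal to $\ln2$ when $v^2=o(r)$. Our main result concerns the best order. For every fixed $\varepsilon>0$, with high probability, some order corrects the whole error in one iteration if $v^\varepsilon\le\lambda\le\frac{1-\varepsilon}2\sqrt{v\ln v}$, and none does if $\lambda\ge\frac{1+\varepsilon}2\sqrt{v\ln v}$. Unlimited iterations raise this limit by at most a constant factor. For $v=\Theta(\sqrt n)$, the worst, random and best orders thus reach error weights of order $\sqrt n$, $\sqrt n\ln n$ and $n^{3/4}\sqrt{\ln n}$. The best order is built from the knowledge of the error. No independence of the decoder decisions is assumed.
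\end{abstract}

\section{Introduction}
Bit flipping, introduced by Gallager~\cite{Gal63}, is the decoding method of cryptosystems based on Low- and Moderate-Density Parity-Check (LDPC/MDPC) codes~\cite{MTSB13}. Since decoding failures leak the private key~\cite{GJS16}, much work has gone into predicting them. For out-of-place decoders, which take all the decisions of an iteration on the same syndrome, there are one-iteration guarantees based on column intersections~\cite{Til18,SBBC20} and two-iteration estimates under independence assumptions~\cite{Til18,ABP24}.

An in-place decoder updates the syndrome after each flip, and so has one more design parameter: the order of the evaluations. The expansion argument of Sipser and Spielman~\cite{SS96} applies to all orders at once. The models in~\cite{SV19} and~\cite{BFMax} each describe a prescribed rule for picking the next bit. Santini, Barenghi, Pelosi, Baldi and Chiaraluce~\cite{SBPBC19} made the order itself an object of study (see also~\cite{BBCPS20}). Their Randomized In-Place Bit-Flipping (RIP-BF) decoder draws a random permutation at each iteration. Assuming that the flipping probabilities depend only on the number of residual errors, they prove that the worst permutations are those which evaluate the erroneous bits last.

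Under that assumption, all permutations that evaluate the erroneous bits first are equivalent to each other, and so are all those that evaluate them last. For an actual code and an actual error they are not. This raises a question which, to our knowledge, has not been considered: how many errors does the decoder correct with the best, and with the worst, of the $n!$ permutations?

The best permutation corresponds to a monotone path of syndrome weights in a hypercube. Such paths are studied in other random landscapes under the name of accessibility percolation~\cite{HM14,Krug19}, and a scale similar to ours appears in the heuristic analysis of local optima of NK landscapes~\cite{Wei91}. Those results do not apply here. Syndrome weights are strongly correlated, and they are integers, so that each step of a monotone path uses up at least one unit of weight.

\smallskip\noindent\textbf{Contributions.}
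We answer the question for the majority threshold and for matrices with $r=\Theta(n)$ rows and independent random columns of odd weight $v$, with $n^{\Omega(1)}\le v\le O(\sqrt n)$. Let $\lambda=tv/r$ be the average number of errors per parity check.

As a baseline, we show that one iteration in any order independent of the matrix has threshold $\lambda\sim\frac14\ln v$ (Theorem~\ref{th:blind}), the value that the formulas of~\cite{SBPBC19,Til18} suggest. To first order, evaluating the errors last therefore costs nothing. The worst order, in contrast, fails at constant $\lambda$ (Theorem~\ref{th:worst}).

Our main result, Theorem~\ref{th:best}, is that the best order reaches
\[
t\sim\frac r2\sqrt{\frac{\ln v}{v}}
\]
in one iteration, and no further. This exceeds the baseline by a factor $2\sqrt{v/\ln v}$. Existence is proved for $\lambda\ge v^\varepsilon$. Theorem~\ref{th:many} shows that, up to a constant factor, the same limit holds for every decoder that flips one bit at a time and always lowers the syndrome weight. Our construction of the best order reads the error, so it describes what scheduling can achieve in principle and is not a decoding algorithm.

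\section{Preliminaries}\label{sec:prel}
Fix constants $\alpha,A>0$ and $\varepsilon\in(0,1)$, and let $n\to\infty$ with
\[
n/A\le r\le n,\qquad n^\alpha\le v\le A\sqrt n,\qquad v\text{ odd}.
\]
A \emph{random column} is a uniform vector of weight $v$ in $\mathbb F_2^r$. The matrix $\bH$ consists of $n$ independent random columns $\bh_j$. The error $\be\in\mathbb F_2^n$ is fixed, with support $\mathrm S(\be)$ and Hamming weight $|\be|=t$. The \emph{error columns} are the $\bh_j$ with $j\in\mathrm S(\be)$, and their sum is the syndrome. All our theorems refer to this setting. We put
\[
\nu=r/v,\qquad\lambda=t/\nu,\qquad\omega=1-2/\nu,
\]
and note that $\nu=\Omega(v)$. Implied constants may depend on $\alpha,A,\varepsilon$. We write w.h.p.\ for ``with probability $1-o(1)$''. A quantity is \emph{negligible}, written $\negl$, if it decays faster than every power of $n$. The standard normal distribution function is $\Phi$.

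For $\bs\in\mathbb F_2^r$ and $\bc$ of weight $v$, define
\[
x(\bs)=\sqrt v\Big(1-\frac{2|\bs|}r\Big),\quad d(\bs,\bc)=|\bs+\bc|-|\bs|,\quad u(\bs,\bc)=\frac{d(\bs,\bc)}{\sqrt v}-x(\bs).
\]
We call $x$ the \emph{level} of $\bs$ and $u$ the \emph{score} of $\bc$. The integer $d$ is odd, and
\begin{equation}\label{eq:step}
x(\bs+\bc)=x-\frac{2d}{\nu\sqrt v}=\omega x+(1-\omega)(-u).
\end{equation}
Exponential moments for sampling without replacement are bounded by those for sampling with replacement~\cite{Hoe63}. Hence, for fixed $\bs$ and a random column $\bc$,
\begin{equation}\label{eq:subg}
\Exp\, e^{y\,u(\bs,\bc)}\le e^{y^2/2}\qquad(y\in\mathbb R).
\end{equation}

A \emph{walk} is the sequence of partial sums $\bs_0=\mathbf0,\bs_1,\bs_2,\dots$ of distinct columns $\bc_1,\bc_2,\dots$ of $\bH$. It is \emph{increasing} if the weights $|\bs_k|$ strictly increase. With $x_k=x(\bs_k)$ and $u_k=u(\bs_{k-1},\bc_k)$, Eq.~\eqref{eq:step} gives
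\begin{equation}\label{eq:walk}
x_k=\omega^k\sqrt v-\frac2\nu\sum_{j\le k}\omega^{k-j}u_j .
\end{equation}
If the positions of the columns are fixed in advance, then~\eqref{eq:subg} holds for each $u_j$ given the earlier columns, and therefore
\begin{equation}\label{eq:conc}
\Prob\big(|x_k-\omega^k\sqrt v|\ge y\big)\le2e^{-\nu y^2/4}.
\end{equation}
In particular, w.h.p.\ the syndrome has level at least $-1$.

\section{In-place Bit-flipping Decoder with a Prescribed Order}
An iteration of the decoder of~\cite{SBPBC19} visits the $n$ positions in the order given by a permutation. With the majority threshold, it flips the estimate of a position when at least $(v+1)/2$ of its checks are unsatisfied, and at once adds its column to the syndrome. The initial estimate is null. A permutation \emph{succeeds} if the estimate equals $\be$ after one iteration.

\begin{lemma}\label{lem:red}
\begin{enumerate}[i)]
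\item Suppose that, when position $j$ is visited, the columns of the other wrongly estimated positions sum to $\bs$. Then $j$ is correctly estimated after the visit if and only if $d(\bs,\bh_j)>0$.
\item Some permutation succeeds if and only if the $t$ error columns can be arranged into an increasing walk.
\item All permutations succeed if and only if $d(\sum_{i\in S}\bh_i,\bh_j)>0$ for all $j$ and all $S\subseteq\mathrm S(\be)\setminus\{j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The visit selects the lighter of the two syndromes $\bs$ and $\bs+\bh_j$, which gives i). Each position is visited once, so success requires every decision to be correct. Reading the errors of a successful permutation backwards thus gives an increasing walk. Conversely, given such a walk, visit the errors first, in reverse order; the other positions then see a null syndrome. In iii), sufficiency follows from i). If the condition fails for $(j,S)$, visit $\mathrm S(\be)\setminus(S\cup\{j\})$ first and $j$ next. One of these decisions is wrong.\qed
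\end{proof}

\subsection{Assessing Orders That Ignore the Matrix}
\begin{theorem}\label{th:blind}
Let the permutation be independent of $\bH$; it may depend on $\be$. W.h.p.\ it succeeds if $\lambda\le\frac{1-\varepsilon}4\ln v$, and it fails if $\lambda\ge\frac{1+\varepsilon}4\ln v$.
\end{theorem}
\begin{proof}
In the first case, consider a position $j$ and the sum of the error columns visited after it. By~\eqref{eq:conc}, this sum has level at least $v^{\varepsilon/2}/3$ except with negligible probability. It is independent of $\bh_j$, so by~\eqref{eq:subg} the condition of Lemma~\ref{lem:red}\,i) fails with negligible probability. A union bound over $j$ concludes.

In the second case, form the walk of the errors in reverse order. By~\eqref{eq:conc}, w.h.p.\ $x_k=o(1)$ uniformly for $k\ge t-\ln n$. From such a level a new column increases the weight with probability $\frac12+o(1)$, by the central limit theorem for the hypergeometric law. The last $\lfloor\ln n\rfloor$ steps therefore all do so with probability $o(1)$.\qed
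\end{proof}

\subsection{Locating the Threshold of the Worst Order}
\begin{theorem}\label{th:worst}
W.h.p.\ all permutations succeed if $\lambda\le(1-\varepsilon)\ln2$, and some permutation fails if $\lambda\ge(1+\varepsilon)e^{v^2/r}\ln2$.
\end{theorem}
\begin{proof}
In the first case, the expected fraction of rows met by an error column is $1-(1-1/\nu)^t\le\frac12-\Omega(1)$. One column changes this fraction by at most $1/\nu$. By the bounded differences inequality, it is $\frac12-\Omega(1)$ except with negligible probability. Each $\bh_j$ is independent of the other columns, so w.h.p.\ each $\bh_j$ has fewer than $v/2$ rows met by other error columns. Now apply Lemma~\ref{lem:red}\,iii).

In the second case, fix $j$ and condition on $\bh_j$. For a row $i$ of its support, another column meets $\bh_j$ exactly in $\{i\}$ with probability $(1+o(1))e^{-v^2/r}/\nu$. So some error column does this with probability $\frac12+\Omega(1)$. These $v$ events are pairwise negatively correlated, and by Chebyshev's inequality w.h.p.\ more than $v/2$ occur. Put one such column in $S$ for each event that occurs. Then $(j,S)$ violates Lemma~\ref{lem:red}\,iii).\qed
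\end{proof}

This does not contradict~\cite[Lemma 2]{SBPBC19}, which is a statement within the statistical model of that paper. It shows that the lemma does not extend to orders chosen with knowledge of the matrix.

\section{Analyzing the Best Order}
\begin{theorem}\label{th:best}
\begin{enumerate}[i)]
\item If $v^\varepsilon\le\lambda\le\frac{1-\varepsilon}2\sqrt{v\ln v}$, then w.h.p.\ some permutation succeeds.
\item If $\lambda\ge\frac{1+\varepsilon}2\sqrt{v\ln v}$, then w.h.p.\ no permutation succeeds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:many}
If $\lambda\ge20\sqrt{v\ln n}$, then w.h.p.\ no sequence of single flips, each lowering the syndrome weight, leads from the null estimate to $\be$. In particular, the in-place decoder fails for all numbers of iterations, all permutations and all thresholds above $v/2$.
\end{theorem}

The constant in Theorem~\ref{th:best} arises as follows. Each step of an increasing walk lowers the level by at least $2/(\nu\sqrt v)$, and the final level is close to $0$. So the walk must spend a long time at a level $x\approx2\lambda/\sqrt v$ or higher. This has probability about $e^{-x^2/2}$ per step. Reordering much fewer than $\nu$ consecutive columns has little effect on the level, so each step offers about $t/\nu=\lambda$ useful choices. The balance $x^2/2=\ln\lambda$ gives $\lambda\sim\frac12\sqrt{v\ln v}$.

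\subsection{Bounding the Length of Increasing Walks}
\begin{proof}[of Theorem~\ref{th:best}\,ii)]
Assume that the syndrome has level at least $-1$. Along an increasing walk through all error columns, every $k\le\varepsilon t/4$ satisfies
\[
x_k\ge X:=2(1-\varepsilon/4)\lambda/\sqrt v-1\ge(1+\varepsilon/3)\sqrt{\ln v}.
\]
Let $m=\lceil\nu/\ln n\rceil$ and $\ell=\lfloor\varepsilon t/(4m)\rfloor$. The levels $x_m,x_{2m},\dots,x_{\ell m}$ depend only on the first $\ell$ blocks of $m$ positions, taken as sets. There are at most $(et/m)^{\ell m}$ choices for these blocks.

For a fixed choice, \eqref{eq:walk} expresses $\sum_{i=1}^{\ell}x_{im}$ as a constant plus a linear form in $u_1,\dots,u_{\ell m}$. The constant is at most $\sqrt v/(1-\omega^m)\le\sqrt v\ln n=o(\ell X)$. The coefficients have modulus at most $2/(\nu(1-\omega^m))=(1+o(1))/m$. By~\eqref{eq:subg},
\[
\Prob\Big(\sum_{i=1}^{\ell}x_{im}\ge\ell X\Big)\le\exp\big(-(1-o(1))\,\ell mX^2/2\big).
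\]
Since $\ln(et/m)\le\frac12\ln v+\ln X+O(\ln\ln n)$, the union bound is $o(1)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:many}]
Let $X_0=10\sqrt{\ln n}$ and $T=X_0\nu\sqrt v$, so that $t\ge2T$. Read a successful sequence of flips backwards, and stop when it contains $\lceil2T\rceil$ distinct positions. The partial sums have increasing weights, and w.h.p.\ levels at least $-1$. Hence at most $T$ steps start below level $X_0$.

For $X=2^aX_0\le\sqrt v$, $a\ge0$, the steps starting at a level in $[X,2X)$ are consecutive, and there are at most $2^{a-1}T+1$ of them. Describe them by their sequence of positions and by the set $S$ of positions used an odd number of times before. There are at most $n^{(2+2^a)T}$ descriptions.

Fix a description. Call a step \emph{fresh} if its position is neither in $S$ nor earlier in the described sequence, and let $f$ be the number of fresh steps. The quantities $x+u$ of all the described steps must be positive, and by~\eqref{eq:step} their sum must be at most $\nu X$. If $f\ge2\nu$, the fresh scores must then sum to at most $-fX/2$. By~\eqref{eq:subg} this has probability at most $e^{-fX^2/8}$. A union bound shows that w.h.p., for all $a$ and all descriptions that can occur,
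\[
f\le2\nu+16(2+2^a)T\,\frac{\ln n}{X^2}=2\nu+0.16\,(2+2^a)\,4^{-a}\,T.
\]
The first occurrence of a position is always fresh. Summing over $a$, there are at most $T+0.75\,T+O(\nu\ln v)<2T$ distinct positions, a contradiction.\qed
\end{proof}

\subsection{Setting Up the Construction}\label{sec:tools}
The rest of this section proves Theorem~\ref{th:best}\,i), whose hypothesis we now assume. We must build an increasing walk through the error columns. There are two difficulties: nearly all steps must have $d=1$, and every column must be used, including the last ones, when no choice is left.

Phase~1 places almost all columns with $d=1$. Phase~2 uses a reserve to place the columns left over. Phase~3 places the rest of the reserve, appending each column just before its increment $d$ would turn negative. Clearing leftovers with smaller and smaller reserves is an idea borrowed from iterative absorption in design theory~\cite{BGKLMO20}.

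For a walk with at most $t$ steps, let $\rho_{ij}=x(\bs_i+\bs_j)/\sqrt v$. Call the walk \emph{tame} if, for all $i$ and $j$,
\begin{equation}\label{eq:tame}
|\rho_{ij}-\omega^{|i-j|}|\le v^{-1/5},\quad
1-\rho_{ij}\ge\tfrac12\min\Big\{\frac{|i-j|}\nu,1\Big\},\quad
\sum_l|\rho_{il}|\le5\nu\ln n .
\end{equation}

\begin{lemma}\label{lem:tame}
W.h.p.\ all walks with at most $t$ steps are tame.
\end{lemma}

\begin{lemma}\label{lem:pair}
Fix a tame walk and let $\bc$ be a random column. Let $A_i$ be the event $d(\bs_i,\bc)=1$, and $p_i=\Prob(A_i)$. Let $1\le\mu\le\sqrt v$, and let $B$ be a set of indices $j$ with $0\le x_j\le\sqrt{2\ln\mu}$. Then, for $i\in B$,
\[
p_i=\Omega\Big(\frac1{\mu\sqrt v}\Big),\qquad
\sum_{j\in B}\frac{\Prob(A_i\cap A_j)}{p_ip_j}\le|B|+O(\nu\mu\ln^2n).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Fix a tame walk and indices $\nu\ln v\le i_1<\dots<i_L$, with $L\le v^{1/100}$. For a random column $\bc$, the vector $(u(\bs_{i_a},\bc))_a$ can be coupled with a centered Gaussian vector of covariance $\omega^{|i_a-i_b|}$ so that all coordinates agree within $v^{-1/12}$, except with negligible probability. The probabilities that the two vectors lie in a given product of intervals differ by at most $v^{-1/15}$.
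\end{lemma}

The proofs are in Appendices~\ref{app:tame}, \ref{app:pair} and~\ref{app:gauss}. The Gaussian vector is a Markov chain. Across a gap of at least $\nu\ln^2n$ steps its correlation is negligible, and so is the mutual information between past and future. By Pinsker's inequality, they are independent up to a negligible total variation error. We refer to this fact as \emph{mixing}.

Our procedure appends one column per step. It never reads a column before appending it. It only \emph{tests} it, by asking a yes/no question about its current score, possibly involving an undisclosed private coin. Each column is tested $O(t)$ times and answers yes at most twice. The \emph{history} consists of the answers and the appended columns. The procedure aborts if the walk ceases to be tame, if an instruction cannot be carried out, or if a bound claimed below on the number of unused or released columns fails. We show that w.h.p.\ it does not abort, using two principles.

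\begin{description}
\item[(P1)] Given the history, the unused columns are independent. Each is a random column conditioned on its own answers, with the states $\bs_i$ regarded as fixed. Indeed, the likelihood of a history factorizes over the columns.
\item[(P2)] Fix a column $\bc$ and a \emph{script} prescribing its answers. Run the procedure with these answers, and stop if $\bc$ is to be appended. The resulting walk is independent of $\bc$. Until $\bc$ is appended, the real walk is one of these $O(t^2)$ scripted walks. Hence an event that has negligible probability for a random column along each fixed tame walk w.h.p.\ occurs for no column before it is appended.
\end{description}

Let
\[
Q=v^{\varepsilon^2/10^6},\qquad z=\sqrt{2\ln Q},\qquad W=\lceil Q^2\nu\rceil .
\]
We split the error columns in advance into pools $P_0,P_1,\dots,P_I$ and a \emph{reserve}. For $i\ge1$, the pool $P_i$ has $N_i=\lceil2^{1-i}t/\ln n\rceil$ columns, and $I\ge2$ is the last index with $N_I\ge Q^{3/2}\nu$. The reserve has $N+W\lceil Q^5\rceil$ columns, where $N=\Theta(Q^{18}\nu)$ is a deterministic number defined in~\eqref{eq:N}. The pool $P_0$ contains the rest. Since $\lambda\ge v^\varepsilon$, it has $(1-o(1))t$ columns.

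\subsection{Placing Almost All Columns}
\textbf{Phase 1.}
We first lower the level from $\sqrt v$. Test untested columns of $P_0$ for $u\ge-x/2$, append those that pass, and stop once $x\le z+3+2\lambda/\sqrt v$. By~\eqref{eq:subg}, a test is passed with probability at least $\frac12$. Each step has $d>0$ and multiplies $x$ by at most $1-1/\nu$. So at most $\nu\ln v$ steps, and w.h.p.\ $o(t)$ tests, are needed. One step changes $x$ by at most $2\sqrt v/\nu=o(1)$, so we stop with $x\ge z+2+2\lambda/\sqrt v$. All further steps of this phase have $d=1$. By~\eqref{eq:step}, the level stays at least $z+2$.

Next come stages $i=1,\dots,I$. In stage $i$, a step from the state $\bs_j$ is as follows.
\begin{enumerate}
\item Test the unused columns of $P_0\cup\dots\cup P_{i-1}$ for $d=1$, in index order. Append the first that passes.
\item If none passes, make a \emph{request}. Each column of $P_i$ not yet drawn is tested, and is \emph{drawn} if it has $d=1$ and a private coin of bias $\ln^2n/(N_ip_j)$ shows heads. Append the column of least index drawn in this request.
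\end{enumerate}
The stage ends after $\lceil N_i/\ln^4n\rceil$ requests. Suppose that $e^{x^2/2}\le\mu_i$ during stage $i$, where
\begin{equation}\label{eq:stage}
\mu_i\le\sqrt v\qquad\text{and}\qquad N_i\ge Q^{1/4}\nu\mu_i .
\end{equation}
We verify this below. By Lemma~\ref{lem:pair}, the bias of the coin is then less than $1$.

\emph{Requests are served.} Let $B$ be the set of request times of the stage, up to the present one. Along the fixed walk, a random column passes any one request test with probability $\ln^2n/N_i$. It passes none of the earlier ones with probability $1-o(1)$. Given that it passes the present one, the expected number of earlier ones it passes is at most
\[
\frac{\ln^2n}{N_i}\big(|B|+O(\nu\mu_i\ln^2n)\big)=o(1),
\]
by Lemma~\ref{lem:pair}. So by (P1), the undrawn columns are drawn independently, each with probability $(1+o(1))\ln^2n/N_i$. While half of $P_i$ is undrawn, a request draws between $1$ and $4\ln^2n$ columns, except with negligible probability. The whole stage then draws only $o(N_i)$ columns, and every request is served.

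\emph{Earlier pools are almost emptied.} Suppose that $\bc\in P_0\cup\dots\cup P_{i-1}$ is unused at the end of stage $i$. A column that is drawn but not appended has no effect on the walk. So the walk is the one in which $\bc$ is scripted always to answer no, and that walk is independent of $\bc$. Let $B$ be its set of request times in stage $i$. None of the events $A_j$, $j\in B$, holds for $\bc$. By Lemma~\ref{lem:pair}, the sum $\sum_{j\in B}\mathbf1_{A_j}/p_j$ has mean $|B|$ and variance $O(|B|\nu\mu_i\ln^2n)$. Chebyshev's inequality gives
\begin{equation}\label{eq:surv}
\Prob(\text{stage $i$ ends with $\bc$ unused})=O(\nu\mu_i\ln^6n/N_i).
\end{equation}

\emph{Verification of~\eqref{eq:stage}.} Take $\mu_1=\exp\big((z+3+2\lambda/\sqrt v)^2/2\big)$. If $\lambda<\sqrt v$, then $\mu_1=Q^{1+o(1)}$ and $N_1\ge\nu v^\varepsilon/\ln n$. Otherwise $\mu_1\le v^{1/2-\varepsilon/4}$ and $N_1\ge\nu\sqrt v/\ln n$; this is where the constant $\frac12$ of the theorem is used. In both cases~\eqref{eq:stage} holds for $i=1$.

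By~\eqref{eq:surv} and Markov's inequality, w.h.p.\ only $o(N_1)$ columns of $P_0$ are unused after stage~1, and at most $3N_1$ columns in all. Thus at least $t-3N_1-\nu\ln v$ steps with $d=1$ have been made, and $x\le z+4$ from then on. For $i\ge2$ we may take $\mu_i=e^{(z+4)^2/2}=Q^{1+o(1)}$, and~\eqref{eq:stage} holds again.

Finally, apply~\eqref{eq:surv} to $P_0$ in stage~2, and to $P_{i-1}$ in stage $i$ for each $i\ge2$. The expected number of unused columns in $P_0\cup\dots\cup P_{I-1}$ is at most $\nu Q^{1+o(1)}$. Also $N_I=O(Q^{3/2}\nu)$. So w.h.p.\ the pools end with at most $W$ unused columns, which we call \emph{leftovers}.

\subsection{Placing the Leftovers}
\textbf{Phase 2.}
Give the leftovers distinct residues modulo $W$. At each step, take the unused leftover whose residue is that of the step, if there is one. Test it for $1\le d\le\sqrt v\,Q^{-3}$, and append it if it passes. If no column is appended in this way, test untested reserve columns for $1\le d\le\sqrt v\,Q^{-8}$ until one passes, and append that one. The phase ends when $W\lceil Q^5\rceil$ reserve columns have been appended.

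By~\eqref{eq:step}, the level drops by $O(1/Q)$ in total, so it stays in $[z+1,z+4]$. More than $t/2\ge\nu\ln v$ steps precede this phase, so Lemma~\ref{lem:gauss} applies from now on. A reserve column passes with probability $Q^{-9+o(1)}$. Hence w.h.p.\ at most $Q^{17}\nu$ reserve columns are tested.

A leftover that is never appended fails $\lceil Q^5\rceil$ tests spaced $W$ steps apart. By the coupling of Lemma~\ref{lem:gauss} and mixing, a random column does so with probability at most $(1-Q^{-4-o(1)})^{Q^5}+\negl$, which is negligible. By (P2), w.h.p.\ all leftovers are appended. Exactly $N$ columns remain. At most $Q^{17}\nu$ of them have been tested, each once.

\subsection{Placing the Reserve along a Rising Barrier}
By~\eqref{eq:step}, the level is a moving average of the negated scores of the appended columns. If these scores follow a rising curve, then $x+u>0$ at every step, and the walk is increasing. We therefore append each column when its score falls to a rising barrier. The barrier must deliver columns at the rate at which the walk consumes them. This is a variant of the inverse first-passage problem (see~\cite{EJ16}), and we first solve it for the Gaussian chain. Let
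\begin{gather*}
\delta=Q^{-40},\qquad\sigma=Q^{-60},\qquad m=\lceil\nu Q^{-130}\rceil,\qquad\eta=m/\nu,\\
R=\lceil\ln^2n/\eta\rceil,\quad J_0=\lceil Q^2/\eta\rceil,\quad J=\lceil Q^{18}/\eta\rceil,\quad\xi=1/(8J),\quad\phi=(1+\xi)m .
\end{gather*}
Let $(U_k)_{k\in\mathbb Z}$ be centered Gaussian with covariance $\omega^{m|k-l|}$. It models a score observed every $m$ steps. Put $\theta_j=\sigma\eta j$. For a number $a>0$, let
\[
a_j=ae^{-\delta\eta j}\quad(-J_0\le j\le J),\qquad a_j=a_{j-R}\,\Phi(\theta_{j-R})\quad(j>J).
\]
Given a barrier $(\beta_k)$, and with all sums starting at $j=-J_0$, define
\begin{gather*}
E_{j,k}=\{U_j>\theta_j,\text{ and }U_i>\beta_i\text{ for }j<i\le k\},\qquad D_{j,k}=E_{j,k-1}\cap\{U_k\le\beta_k\},\\
M_k=\sum_{j\le k}a_j\Prob(E_{j,k}),\qquad F_k=\sum_{j<k}a_j\Prob(D_{j,k}).
\end{gather*}
One may think of $a_j$ columns trying to become active at time $j$, which they do if their score exceeds $\theta_j$. Then $M_k$ columns are active at time $k$, and $F_k$ reach the barrier. We have
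\begin{equation}\label{eq:balance}
M_k=M_{k-1}+a_k\Phi(-\theta_k)-F_k .
\end{equation}

Set $\beta_k=-z+\sigma\eta k$ for $k\le0$, and choose $a$ so that $F_0=\phi$. For $k\ge1$, the quantity $F_k$ increases continuously from $0$ to $M_{k-1}$ as a function of $\beta_k$. As long as $M_{k-1}>\phi$, define $\beta_k$ by $F_k=\phi$. Let $k^*$ be the first $k\ge0$ with $M_k\le\phi$.

\begin{lemma}\label{lem:barrier}
For large $n$:
\begin{enumerate}[i)]
\item $a=(2+o(1))m$, and $\frac12\nu\ln^6n\le M_{-1}\le\sum_{j<0}a_j\le3Q^2\nu$;
\item $J+\ln^5n/\eta\le k^*\le2J$;
\item $\beta_{k+1}\ge\beta_k+\sigma\eta$ for all $k<k^*$;
\item $\beta_k\le0$ for all $k\le J+\ln^4n/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:barrier}.
\end{proof}

Let $\ell_j=a_j$ for $0\le j<R$, and $\ell_j=a_j-a_{j-R}\Phi(\theta_{j-R})$ for $R\le j\le J$. These numbers lie in $[m/2,3m]$. We can now fix
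\begin{equation}\label{eq:N}
N=\lfloor M_{-1}\rfloor+\sum_{j=0}^J\lfloor\ell_j\rfloor=\Theta(Q^{18}\nu).
\end{equation}
By the definitions, $\sum_{j=0}^{k^*}a_j\Phi(-\theta_j)=\sum_j\ell_j-\sum_{k^*-R<j\le k^*}a_j\Phi(\theta_j)$. The last sum is negligible by Lemma~\ref{lem:barrier}\,ii). Summing~\eqref{eq:balance} over $0\le k\le k^*$ then gives
\begin{equation}\label{eq:total}
N\le(k^*+2)\phi+1 .
\end{equation}

\noindent\textbf{Phase 3.}
\emph{Checkpoint} $k$ is the state reached after $km$ steps of this phase. At checkpoint $0$ we test untested columns, letting a column of score $y$ pass with probability
\[
G(y)=\sum_{j<0}a_j\Prob(E_{j,-1}\mid U_0=y)\Big/\sum_{j<0}a_j .
\]
We stop when $\lfloor M_{-1}\rfloor$ columns have passed, and declare these \emph{active}.

Given $U_0=y$, each $U_i$ is a positive multiple of $y$ plus noise whose joint law does not depend on $y$. So $G$ is nondecreasing, and this test compares the score with a private random threshold. Lemma~\ref{lem:gauss} applies after conditioning on the threshold. By Lemma~\ref{lem:barrier}\,i), $\Exp\,G(U_0)=M_{-1}/\sum_{j<0}a_j\in[Q^{-2},0.6]$. Hence w.h.p.\ at most $Q^5\nu$ columns are tested.

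The other columns receive labels, with $\lfloor\ell_j\rfloor$ of them getting label $j$. Labels below $R$ go to columns never tested, of which there are enough. At the checkpoints $k=0,\dots,k^*$ we apply three rules, in this order.
\begin{enumerate}
\item Each active column is tested for $u\le\beta_k$. Those that pass are \emph{released}: they cease to be active and join a first-in first-out queue.
\item A column with label $j$ that has never been active is tested for $u>\theta_k$ if $k\in\{j,j+R,j+2R,\dots\}$. It becomes active if it passes.
\item If $k<k^*$, the first $m$ columns of the queue are appended. If $k=k^*$, all active columns are released and the whole queue is appended. These steps form \emph{batch} $k$.
\end{enumerate}

\begin{lemma}\label{lem:flux}
W.h.p.\ rule~1 releases between $m$ and $(1+2\xi)m$ columns at every checkpoint, and every column has become active by checkpoint $J+\ln^4n/\eta$.
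\end{lemma}
\begin{proof}
Consider an \emph{ideal} system in which the score sequences are independent copies of $U$. For the initially active columns, the law of $U$ is reweighted by $G(U_0)$. By the Markov property, these columns contribute $\sum_{j<0}a_j\Prob(D_{j,k})$ expected releases at checkpoint $k$, up to rounding. By mixing and the definition of $\ell_j$, the expected number of tests under rule~2 at checkpoint $j$ is $a_j$, and they contribute $a_j\Prob(D_{j,k})$ expected releases. These statements also hold up to rounding and negligible terms. Rounding removes at most $J+2$ columns, so the expected number of releases is $F_k+O(J)=\phi+O(J)$. By Hoeffding's inequality, w.h.p.\ all these counts are within $\sqrt N\ln n$ of their means.

The \emph{record} of a column is the sequence of its answers under rules~1 and~2 so far. A column can be tested at $O(J^2)$ different records. Call a record \emph{rare} if that column reaches it with probability less than $v^{-1/40}$ in the ideal system.

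By (P1), the real conditional probability of a yes is a ratio of two probabilities for a random column. Each concerns a product of intervals, after conditioning on any private threshold, and involves at most $2J+2\le v^{1/100}$ states. Besides the record, the conditioning includes at most one earlier answer. It is either the initial yes, of probability at least $Q^{-2}/2$, or a no of probability at least $\frac13$. Such a no precedes the next test by at least $Rm$ steps, so mixing removes it in the Gaussian model. At a record that is not rare, Lemma~\ref{lem:gauss} therefore shows that the real and ideal probabilities of a yes differ by
\[
O(Q^2v^{1/40-1/15})\le v^{-1/40}.
\]

Generate the ideal answers alongside the real ones, one test at a time, coupling them optimally while the two records of a column agree. The records of a given column ever differ with probability $O(J^2v^{-1/40})$. By Markov's inequality, w.h.p.\ this happens for at most $\nu v^{-1/50}$ columns. As $J+\sqrt N\ln n+\nu v^{-1/50}=o(\xi m)$, the first claim follows.

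A column that violates the second claim fails at least $\frac12\ln^2n$ tests under rule~2, spaced $Rm$ steps apart, with $\theta_k=o(1)$. By Lemma~\ref{lem:gauss} and mixing this has negligible probability, and (P2) applies.\qed
\end{proof}

By Lemma~\ref{lem:flux}, the queue never runs short, and it holds at most $2\xi(k^*+1)m\le m$ columns after a batch. So each column of batch $k$ was released at checkpoint $k-1$ or $k$. All columns are eventually appended. By~\eqref{eq:total}, the last batch has at most $N-k^*m\le3m$ steps.

\begin{proof}[of Theorem~\ref{th:best}\,i)]
It remains to check that $x+u>0$ at each step of Phase~3. Let $\chi=\sqrt\eta\,\ln n=o(\sigma)$. Two states at most $5m$ steps apart differ in at most $5\eta r$ rows. By Bernstein's inequality, the two scores of a random column differ by at most $\chi$, except with negligible probability. By (P2) and~\eqref{eq:subg}, w.h.p.\ every column satisfies the following until it is appended: its score has modulus at most $\ln n$, and changes by at most $\chi$ within any $5m$ steps.

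Also $G(y)\le\Prob(U_{-1}>\beta_{-1}\mid U_0=y)$, which is negligible for $y\le\beta_{-1}-\chi$. So w.h.p.\ all initially active columns have score above $\beta_{-1}-\chi$ at checkpoint $0$.

A column released at a checkpoint $l\ge1$ had score above $\beta_{l-1}$ at checkpoint $l-1$. Indeed, either it answered no to rule~1 there, or it became active there and $\theta_{l-1}\ge0\ge\beta_{l-1}$, by Lemmas~\ref{lem:barrier}\,iv) and~\ref{lem:flux}. The barrier is increasing. Hence, when a column of batch $k$ is appended, its score satisfies
\begin{equation}\label{eq:window}
u\ge\beta_{k-2}-2\chi,\qquad\text{and, if }k<k^*,\quad u\le\beta_k+\chi .
\end{equation}

Let $x$ be the level just before a step of batch $k$. By~\eqref{eq:step}, it is a convex combination of the level at checkpoint $0$ and of the values $-u$ of the columns appended since. Add $\beta_{k-2}$ to each term of this combination.
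\begin{itemize}
\item The initial term becomes at least $z+1+\beta_{-2}\ge\sigma$.
\item A term from a batch $i\le k-2$ becomes at least $\sigma\eta(k-2-i)-\chi$, by~\eqref{eq:window} and Lemma~\ref{lem:barrier}\,iii).
\item The terms from batches $k-1$ and $k$ become at least $-2\ln n$. Their total weight is at most $4m(1-\omega)=8\eta$.
\end{itemize}
The initial term and the batches $i\le k-2-1/\eta$ have total weight at least $\omega^{\nu+5m}\ge\frac18$. Therefore $x+\beta_{k-2}\ge\sigma/8-\chi-16\eta\ln n$. By~\eqref{eq:window},
\[
x+u\ge\sigma/8-3\chi-16\eta\ln n>0 .
\]
The walk is increasing and uses all error columns. Lemma~\ref{lem:red}\,ii) concludes.\qed
\end{proof}

\section{Conclusions}
For the random matrices of Section~\ref{sec:prel} and the majority threshold, the evaluation order moves the reach of one in-place iteration from $\lambda=\Theta(1)$ to $\lambda\sim\frac12\sqrt{v\ln v}$. Orders that ignore the matrix all stop at $\lambda\sim\frac14\ln v$, and no decoder that lowers the syndrome weight one flip at a time goes beyond $O(\sqrt{v\ln v})$.

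The results are asymptotic and give no numerical estimate for practical parameters. We have not shown that the existence of a successful order is monotone in $t$, and Theorem~\ref{th:best} does not cover values $\lambda=v^{o(1)}$ above $\frac14\ln v$. The proofs use the independence of the columns, so the quasi-cyclic case remains open. So does the question of how much of the gap between the random and the best order can be recovered efficiently from the syndrome and the matrix alone.

\appendix
\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}
Averaging~\eqref{eq:subg} over a centered Gaussian $y$ of variance $\frac12$ gives $\Exp\,e^{u^2/4}\le\sqrt2$. For a fixed sequence of $k$ distinct positions, it follows that $\sum_{j\le k}u_j^2>9k\ln n$ with probability at most $2^{k/2}n^{-9k/4}$. There are at most $n^k$ sequences. So w.h.p.\ every walk, of every length $k$, satisfies $\sum_{j\le k}u_j^2\le9k\ln n$.

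Let $\Delta_k=x_k/\sqrt v-\omega^k$. The Cauchy--Schwarz inequality in~\eqref{eq:walk} gives
\[
|\Delta_k|\le\frac6\nu\sqrt{\frac{k\min\{k,\nu\}\ln n}v}.
\]
For $k\le t$ this is at most $6\sqrt{\lambda\ln n/v}\le v^{-1/5}$, and for $k\le\nu$ it is $o(k/\nu)$. Moreover $1-\omega^k\ge(1-e^{-2})\min\{k/\nu,1\}$.

The kernel $\frac2\nu\omega^j$, $j\ge0$, has sum $1$. By Young's convolution inequality, $\sum_{j\le k}\Delta_j^2\le9k\ln n/v$. Hence, for $k\le t$,
\[
\sum_{j\le k}|\Delta_j|\le3t\sqrt{\ln n/v}\le\tfrac32\nu\ln n .
\]
Apply these bounds to the walk formed by the columns after step $i$, and to the walk formed by the first $i$ columns in reverse order. Their levels are the numbers $\sqrt v\,\rho_{ij}$, and~\eqref{eq:tame} follows.\qed

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
We use two facts, both found in~\cite{Pit97}. A hypergeometric variable is distributed as a sum of independent Bernoulli variables. If $Y$ is such a sum, with variance $s^2$, and $\zeta=(y-\Exp Y)/s$ for an integer $y$, then
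\[
s\,\Prob(Y=y)=(2\pi)^{-1/2}e^{-\zeta^2/2}+O(1/s),
\]
with an absolute constant. In particular $\Prob(Y=y)=O(1/s)$.

For large $s$ and $\zeta=o(s)$, tilt the law exponentially so that its mean is $y$. The tilted law is again that of a Bernoulli sum, and its third cumulant is at most its variance in modulus. So the tilt parameter is $O(|\zeta|/s)$, the new variance is $s^2(1+O(|\zeta|/s))$, and the change of measure at $y$ is $\exp(-\zeta^2/2+O(|\zeta|^3/s))$. Applying the local estimate to the tilted law at its mean gives
\begin{equation}\label{eq:llt}
\Prob(Y=y)=\frac1{s\sqrt{2\pi}}\exp\Big(-\frac{\zeta^2}2+O\Big(\frac{1+|\zeta|^3}s\Big)\Big).
\end{equation}
The event $A_j$ says that the supports of $\bc$ and $\bs_j$ share $(v-1)/2$ rows. For $j\in B$, Eq.~\eqref{eq:llt} yields
\begin{equation}\label{eq:pj}
p_j=\sqrt{2/(\pi v)}\,\exp\big(-x_j^2/2+O(v^{-1/2}\ln^{3/2}v)\big),
\end{equation}
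which proves the first claim.

Now let $i,j\in B$, and write $g=x_i/\sqrt v$, $g'=x_j/\sqrt v$ and $\rho=\rho_{ij}$. Given $A_i$, the column consists of $(v+1)/2$ uniform rows where $\bs_i$ is $0$ and, independently, $(v-1)/2$ uniform rows where it is $1$. Let $Y_0$ and $Y_1$ count, in these two samples, the rows where $\bs_j$ and $\bs_i$ differ. They are independent hypergeometric variables, with proportions
\[
q_0=\frac12-\frac{g'+\rho}{2(1+g)},\qquad q_1=\frac12+\frac{g'-\rho}{2(1-g)} .
\]
We have $d(\bs_j,\bc)=1-2(Y_0-Y_1)$, and $Y_0-Y_1$ is a shifted Bernoulli sum.

Suppose that $0<|i-j|\le\nu\ln v$. By~\eqref{eq:tame}, $\rho\ge-v^{-1/5}$, so $q_0,q_1\le\frac34$. A weighted average of $q_0$ and $q_1$ equals $(1-\rho)/2$. Thus $Y_0-Y_1$ has variance $\Omega(v(1-\rho))$, and~\eqref{eq:tame} gives
\[
\Prob(A_j\mid A_i)=O\big((v\min\{|i-j|/\nu,1\})^{-1/2}\big).
\]
Dividing by $p_j$ and summing, these indices contribute $O(\nu\mu\ln v)$. The index $j=i$ contributes $1/p_i=O(\nu\mu)$.

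Suppose that $|i-j|>\nu\ln v$, so that $|\rho|\le2v^{-1/5}$. Given $A_i$, the variable $d(\bs_j,\bc)$ has mean $v(g'-\rho g)/(1-g^2)+O(1)$ and variance $v(1+O(\rho^2+v^{-1}\ln v))$. Comparing~\eqref{eq:llt} with~\eqref{eq:pj},
\[
\Prob(A_j\mid A_i)/p_j=1+O\big(|\rho_{ij}|\ln v+v^{-1/2}\ln^{3/2}v\big).
\]
By~\eqref{eq:tame} and $t\le\nu\sqrt{v\ln v}$, the error terms sum to $O(\nu\ln^2n)$.\qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We use Zaitsev's coupling, in the form of~\cite[Eq.~(1.1)]{BM06}. A sum of independent centered vectors in $\mathbb R^L$, each of Euclidean norm at most $b$, can be coupled, for any given $y>0$, with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $C_1L^2\exp(-C_2y/(L^2b))$. The constants $C_1,C_2>0$ are absolute.

Generate $\bc$ by drawing $v$ rows independently and replacing repeated rows by new ones. Since $v^2=O(r)$, there are at most $\ln^2n$ repetitions except with negligible probability. They change each score by at most $2\ln^2n/\sqrt v$.

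Before the replacement, the score vector is a sum of $v$ independent centered vectors of norm at most $2\sqrt{L/v}$. Its covariance matrix $\Sigma'$ has entries $\rho_{i_ai_b}-\rho_{0i_a}\rho_{0i_b}$. By~\eqref{eq:tame}, they are within $2v^{-1/5}$ of the entries of $\Sigma=(\omega^{|i_a-i_b|})$. The coupling with $y=v^{-1/10}$ places the sum within $y$ of $\Sigma'^{1/2}Z$, with $Z$ standard Gaussian, except with negligible probability. In operator norm,
\[
\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le\|\Sigma'-\Sigma\|^{1/2}\le\sqrt{2L}\,v^{-1/10}.
\]
Also $\|Z\|\le\sqrt L\ln n$ except with negligible probability. Each score is therefore within $O(Lv^{-1/10}\ln n)\le v^{-1/12}$ of the corresponding coordinate of $\Sigma^{1/2}Z$.

Each Gaussian coordinate has bounded density. So the two probabilities of a product of intervals differ by $O(Lv^{-1/12})\le v^{-1/15}$.\qed

\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
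We begin with three estimates on $U$.

First, consider $L\le4J$ consecutive coordinates, with covariance $\Sigma$, and shift them all by $\pm\sigma\eta$. The log-likelihood ratio is $\pm\sigma\eta\,Z-(\sigma\eta)^2V/2$, where $Z=\mathbf1^\top\Sigma^{-1}U$ is Gaussian with variance
\[
V=1+(L-1)\frac{1-\omega^m}{1+\omega^m}=O(Q^{18}).
\]
Under either law, $|Z|\le Q^{10}$ except with negligible probability. So for every event $\mathcal E$ on these coordinates,
\begin{equation}\label{eq:shift}
\Prob(U\pm\sigma\eta\mathbf1\in\mathcal E)\le e^{\sigma\eta Q^{10}}\,\Prob(U\in\mathcal E)+\negl .
\end{equation}
Note that $\sigma Q^{10}=o(\delta)$.

Second, $\Prob(E_{-J_0,0})$ is negligible. This event requires $U_i>-z-1$ at $\Omega(Q^2/\ln^2n)$ indices spaced $R$ apart. Each condition fails with probability $Q^{-1-o(1)}$, and mixing applies.

Third, w.h.p.\ $U_i>-z$ for all $-\ln^6n/\eta\le i\le0$. Indeed, $\Exp(U_i-U_j)^2\le\min\{4\eta|i-j|,2\}$. By Dudley's entropy bound, the expected maximum of $|U_i|$ over this range is $O(\sqrt{\ln\ln n})=o(z)$.

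\smallskip\noindent\emph{Proof of i).}
Let $U'_i=U_{i+1}-\sigma\eta$, which has the law of $U-\sigma\eta\mathbf1$. For $j<0$, the event $E_{j+1,0}$ holds for $U$ exactly when $E_{j,-1}$ holds for $U'$. By~\eqref{eq:shift}, their probabilities differ by $O(\delta\eta)$. Hence
\begin{align*}
M_0-M_{-1}&=a_{-J_0}\Prob(E_{-J_0,0})+\sum_{j<0}\big(a_{j+1}\Prob(E_{j+1,0})-a_j\Prob(E_{j,-1})\big)\\
&=O(a\,\delta\eta J_0)=O(aQ^{-38}).
\end{align*}
Now~\eqref{eq:balance} with $k=0$ gives $a=2\phi(1+O(Q^{-38}))$. The upper bound on $\sum_{j<0}a_j$ follows. By the third estimate, $\Prob(E_{j,-1})\ge\frac12-o(1)$ for $-\ln^6n/\eta\le j<0$, which gives the lower bound on $M_{-1}$.

\smallskip\noindent\emph{Proof of ii).}
For $0\le k\le J$ we have $a_k\Phi(-\theta_k)-\phi=O(mQ^{-22})$. By~\eqref{eq:balance} and induction, in this range $k<k^*$ and $M_k=M_{-1}+O(\nu Q^{-4})$. Afterwards $M_k$ decreases by at most $\phi$ per index, which gives the lower bound on $k^*$.

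For $j\le2J$ we have $\Phi(\theta_j)\le0.6$, so $\sum_{J<j\le2J}a_j=O(aR)=O(\nu\ln^2n)$. If $k^*>2J$, then~\eqref{eq:balance} would give $M_{2J}\le O(Q^2\nu)-J\phi<0$, which is impossible.

\smallskip\noindent\emph{Proof of iii).}
We first check that
\begin{equation}\label{eq:decay}
a_{j+1}\le e^{-\delta\eta/2}a_j\qquad(-J_0\le j<2J).
\end{equation}
For $j<J$ the ratio $a_{j+1}/a_j$ is $e^{-\delta\eta}$, and for $j=J$ it is $\frac12+o(1)$. For $j>J$ it is at most $e^{\sigma\eta}$ times the ratio at $j-R$, because $(\ln\Phi)'\le1$ on $[0,\infty)$. This recursion is used at most $Q^{18}$ times, and $\sigma Q^{18}=o(\delta)$. This proves~\eqref{eq:decay}.

The claim iii) holds with equality for $k<0$. Let $k\ge0$ be the first index at which it fails. Then $\beta_{i+1}\ge\beta_i+\sigma\eta$ for $i<k$, while $\beta_{k+1}<\beta_k+\sigma\eta$. So, for each $j<k$, if $D_{j+1,k+1}$ holds for $U$, then $D_{j,k}$ holds for $U'$. By~\eqref{eq:shift}, \eqref{eq:decay} and the second estimate,
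\[
F_{k+1}\le a_{-J_0}\Prob(E_{-J_0,0})+e^{-\delta\eta/2+\sigma\eta Q^{10}}F_k+\negl\le e^{-\delta\eta/4}\phi+\negl<\phi .
\]
This contradicts $F_{k+1}=\phi$.

\smallskip\noindent\emph{Proof of iv).}
Suppose that $\beta_k>0$ for some $k\le J+\ln^4n/\eta$. Let $k'=k+\lceil\ln^4n/\eta\rceil$, which is at most $k^*$ by ii). By iii), the barrier is positive on $[k,k']$. For $j\le k$, the event $E_{j,k'}$ thus requires $U_i>0$ at $\Omega(\ln^2n)$ indices spaced $R$ apart, and has negligible probability by mixing. Since $E_{j,k}$ is the disjoint union of $E_{j,k'}$ and the events $D_{j,l}$ with $k<l\le k'$,
\[
M_k\le\sum_{l=k+1}^{k'}F_l+\negl=O(\nu\ln^4n).
\]
On the other hand, the proof of ii) gives $M_k\ge M_{-1}-O(\nu\ln^4n)$. This contradicts i).\qed

\end{document}
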